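# Sharp uniform error bounds and a mass-exact flux for the regularized entropy-based closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization makes entropy-based moment closures tractable near the boundary of the realizable set, but the available error estimates assume bounded Lagrange multipliers and so exclude that region. We remove this assumption for the partially regularized closure of Schotthöfer, Laiu, Frank and Hauck. Let $\gamma$ be the regularization parameter and $N$ the moment order. The worst relative moment error has exact order $\sqrt\gamma$ in slab geometry and for $N\le2$. It has exact order $\sqrt{\gamma\log(1/\gamma)}$ in two and three dimensions for $N\ge6$. In these cases no multiplier map with Lipschitz constant $1/\gamma$, neural or otherwise, achieves a better order. For $N=3,4,5$ the error lies between the two rates. We also show that the rescaled ansatz previously used to obtain entropy dissipation does not converge uniformly. A rank-one correction of the flux removes the need for rescaling and gives an entropy dissipative, symmetrizable hyperbolic system with speeds at most one.

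**Keywords:** Kinetic Theory · Moment Methods · Entropy Closure · Realizability · Error Estimates

## 1 Introduction

Kinetic models of radiation and neutron transport are posed on a phase space that is often too large to discretize directly. Moment methods keep finitely many velocity averages and recover the missing fluxes from an ansatz. The entropy-based, or M$_N$, closure [9] chooses the ansatz of least entropy, which makes the moment system hyperbolic and dissipative. Its Lagrange multipliers blow up at the boundary of the realizable set, where states such as beams lie.

Alldredge, Frank and Hauck [2] addressed this difficulty by Tikhonov regularization with a parameter $\gamma$. They bounded the moment error by $\gamma M$ when the multipliers have norm less than $M$. Alldredge, Frank and Giesselmann [1] proved convergence of solutions, again away from the boundary. Convex neural approximations of the entropy were developed in [12, 14].

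Schotthöfer, Laiu, Frank and Hauck [13] combined these approaches in a scale-invariant, partially regularized closure. It has two ansätze: the entropy minimizer, with moments $\widetilde{\mathbf u}^\gamma$, and a rescaled version, with moments $\mathbf u^\gamma$. For multipliers of norm less than $M$, their error estimate [13, Theorem 4] reads
$$
\|\widetilde{\mathbf u}^\gamma-\mathbf u\|\le u_0\gamma M,\qquad
\|\mathbf u^\gamma-\mathbf u\|\le u_0\big(\gamma M+C(1-e^{-\gamma M^2/2})\big). \tag{1}
$$
They obtain entropy dissipation and hyperbolicity for the rescaled ansatz only [13, Theorem 5].

To remove $M$ from (1), one needs the size of the multipliers at distance $\varepsilon$ from the boundary. A general theorem of Leake and Vishnoi [8], which extends [15], gives the upper bound $C\varepsilon^{-1}\log(1/\varepsilon)$. The logarithm is absent for Lebesgue measure on a convex body [6] and for even quadratic exponents on the sphere [10, 16]. To our knowledge, it was not known whether it occurs for M$_N$ closures.

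We show that the answer depends on the geometry and on $N$, and we derive the corresponding uniform version of (1) (Theorems 1 and 2).

| Setting | Largest multiplier | Worst relative error of $\widetilde{\mathbf u}^\gamma$ |
|---|---|---|
| Slab geometry, or $N\le2$ | $\asymp\varepsilon^{-1}$ | $\asymp\sqrt\gamma$ |
| Two or three dimensions, $N\ge6$ | $\asymp\varepsilon^{-1}\log(1/\varepsilon)$ | $\asymp\sqrt{\gamma\log(1/\gamma)}$ |

For $N=3,4,5$ in two or three dimensions, the first row is a lower bound and the second an upper bound. We do not determine the exact order there.

No uniform convergence holds for $\mathbf u^\gamma$: for a beam, $\mathbf u^\gamma\to e^{-1/2}\mathbf u$ as $\gamma\to0$ (Theorem 3). We therefore construct a flux that gives the entropy minimizer itself the structure of [13, Theorem 5], together with physical wave speeds (Theorem 4). A different approach to speed bounds for learned closures is taken in [7]. Finally, we prove that the rates in the table are optimal among all multiplier maps with Lipschitz constant $1/\gamma$ (Theorem 5).

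## 2 Entropy-based moment closures

### 2.1 Kinetic equations

Let $\mu$ be the uniform probability measure on $\mathbb S^2$, and write $\langle g\rangle=\int g\,d\mu$. The kinetic model is
$$
\partial_tf+\mathbf v\cdot\nabla_{\mathbf x}f=Q(f),\qquad Q(f)=\sigma_{\rm s}(\mathbf x)\,(\langle f\rangle-f),\qquad\sigma_{\rm s}\ge0 .
$$
The collision operator satisfies $\langle Q(f)\rangle=0$ and $\langle Q(f)\log f\rangle\le0$.

Fix $N\ge1$. In three dimensions, $\mathcal P$ denotes the polynomials of degree at most $N$ on $\mathbb S^2$. In two dimensions it denotes those depending only on $v_1,v_2$, and in slab geometry those depending only on $v_1$. We single out two cases:

- **Case I:** slab geometry with any $N$, or any geometry with $N\le2$.
- **Case II:** two or three dimensions with $N\ge6$.

The constants $c,C>0$ depend only on $N$, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.2 Entropy-based closures

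Let $\mathbf m=(1,\mathbf m_\#)\in\mathbb R^{n+1}$ be a basis of spherical harmonics for $\mathcal P$, orthonormal with respect to $\mu$. Using surface measure instead, as in [13], only multiplies $\gamma$ by a constant. The addition theorem gives $\|\mathbf m(\mathbf v)\|\le N+1$.

For a moment vector $\mathbf u=(u_0,\mathbf u_\#)$ with $u_0>0$, put $\mathbf w=\mathbf u_\#/u_0$. For $\boldsymbol\beta\in\mathbb R^n$ define
$$
\rho_{\boldsymbol\beta}=\frac{e^{\boldsymbol\beta\cdot\mathbf m_\#}}{\langle e^{\boldsymbol\beta\cdot\mathbf m_\#}\rangle},\qquad
\mathbb E_{\boldsymbol\beta}\,g=\langle g\rho_{\boldsymbol\beta}\rangle,\qquad
\boldsymbol\psi(\boldsymbol\beta)=\mathbb E_{\boldsymbol\beta}\,\mathbf m_\# .
$$
The Jacobian $H(\boldsymbol\beta)$ of $\boldsymbol\psi$ is the covariance matrix of $\mathbf m_\#$ under $\rho_{\boldsymbol\beta}$.

Let $K$ be the convex hull of $\mathbf m_\#(\mathbb S^2)$. The map $\boldsymbol\psi$ is a diffeomorphism from $\mathbb R^n$ onto the interior of $K$ [5, Theorem 3.6], which is the set of normalized realizable moments. We denote its inverse by $\mathbf w\mapsto\boldsymbol\beta_{\mathbf w}$. For the entropy density $\eta(f)=f\log f-f$, the M$_N$ ansatz and flux are
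$$
f_{\mathbf u}=u_0\rho_{\boldsymbol\beta_{\mathbf w}},\qquad \mathbf F^0_i(\mathbf u)=\langle v_i\mathbf m f_{\mathbf u}\rangle .
$$

We use two properties of $K$. The function $1+\mathbf w\cdot\mathbf m_\#$ has moments $(1,\mathbf w)$ and is nonnegative when $\|\mathbf w\|\le1/(N+1)$. Hence
$$
\{\|\mathbf w\|\le 1/(N+1)\}\subset K\subset\{\|\mathbf w\|\le N+1\}. \tag{2}
$$
Also, $K$ is the intersection of the half-spaces containing it. For $0<\varepsilon<1$ this gives
$$
\boldsymbol\psi(\boldsymbol\beta)\in(1-\varepsilon)K\iff \mathbb E_{\boldsymbol\beta}\,q\ge\varepsilon\langle q\rangle\ \text{ for all nonnegative }q\in\mathcal P. \tag{3}
$$

### 2.3 Multipliers near the boundary of the realizable set

The set $(1-\varepsilon)K$ consists of the states that contain an isotropic part of relative mass $\varepsilon$, as in [3]. By (2), $\varepsilon$ is comparable to its distance from $\partial K$. Define
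$$
M(\varepsilon)=\max_{\mathbf w\in(1-\varepsilon)K}\|\boldsymbol\beta_{\mathbf w}\| .
$$
The following lemma is an explicit form, for the sphere, of the volume argument in [8].

**Lemma 1.** *Let $\kappa=5(N+1)^3$ and $p=\boldsymbol\beta\cdot\mathbf m_\#$. Then*
$$
\max p-\mathbb E_{\boldsymbol\beta}\,p\le\log\max\rho_{\boldsymbol\beta}\le\log(1+\kappa\|\boldsymbol\beta\|).
$$

*Proof.* See A.1. ∎

**Theorem 1.** *For $0<\varepsilon\le1/2$,*
$$
c\,\varepsilon^{-1}\le M(\varepsilon)\le C\varepsilon^{-1}\log(1/\varepsilon).
$$
*In Case I, $M(\varepsilon)\asymp\varepsilon^{-1}$. In Case II, $M(\varepsilon)\asymp\varepsilon^{-1}\log(1/\varepsilon)$.*

*Proof.* See A.2–A.5. ∎

The logarithm in Case II comes from a density concentrated near two disjoint circles, in layers of very different thickness. To give the layers comparable mass, the exponent must differ between them by a logarithmic amount. The planes of the circles meet outside the sphere, and this prevents a polynomial from adjusting its values on the two layers independently.

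## 3 Regularized entropy-based moment closures

### 3.1 The partially regularized closure

We recall the construction of [13, Section 3.2]. For $\gamma>0$ and $u_0>0$, let $h^\gamma(\mathbf u)$ be the minimum of
$$
\langle\eta(g)\rangle+\frac{\|\langle\mathbf m_\#g\rangle-\mathbf u_\#\|^2}{2\gamma u_0}
$$
over $g\ge0$ with $\langle g\rangle=u_0$. Then $h^\gamma(\mathbf u)=u_0\hat h^\gamma(\mathbf w)+u_0\log u_0$, where
$$
\hat h^\gamma(\mathbf w)=\max_{\boldsymbol\beta}\Big\{\boldsymbol\beta\cdot\mathbf w-\log\langle e^{\boldsymbol\beta\cdot\mathbf m_\#}\rangle-\frac\gamma2\|\boldsymbol\beta\|^2-1\Big\}. \tag{4}
$$
The maximizer $\boldsymbol\beta^\gamma_{\mathbf w}=\nabla\hat h^\gamma(\mathbf w)$ satisfies
$$
\mathbf w=\boldsymbol\psi(\boldsymbol\beta^\gamma_{\mathbf w})+\gamma\boldsymbol\beta^\gamma_{\mathbf w},\qquad \nabla_{\mathbf w}\boldsymbol\beta^\gamma_{\mathbf w}=(H+\gamma I)^{-1}. \tag{5}
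$$
In particular, it is $1/\gamma$-Lipschitz in $\mathbf w$. The entropy minimizer and the rescaled ansatz are
$$
\widetilde f^\gamma_{\mathbf u}=u_0\rho_{\boldsymbol\beta^\gamma_{\mathbf w}},\qquad
f^\gamma_{\mathbf u}=e^{\nabla h^\gamma(\mathbf u)\cdot\mathbf m}=e^{-\gamma\|\boldsymbol\beta^\gamma_{\mathbf w}\|^2/2}\,\widetilde f^\gamma_{\mathbf u}. \tag{6}
$$
Their moments are $\widetilde{\mathbf u}^\gamma$ and $\mathbf u^\gamma$, respectively.

### 3.2 Uniform moment reconstruction error

By (5), $\|\widetilde{\mathbf u}^\gamma-\mathbf u\|=u_0\gamma\|\boldsymbol\beta^\gamma_{\mathbf w}\|$. By continuity, the supremum of the relative error over all realizable moments is therefore
$$
\mathcal E(\gamma)=\max_{\mathbf w\in K}\gamma\|\boldsymbol\beta^\gamma_{\mathbf w}\| .
$$
The next theorem is our main result.

**Theorem 2.** *For all $N\ge1$ and $\gamma>0$,*
$$
\mathcal E(\gamma)\le\sqrt{\gamma\log\big(1+25(N+1)^6/\gamma\big)}. \tag{7}
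$$
*For every $\mathbf u$ with $u_0>0$, realizable or not,*
$$
\operatorname{dist}(\mathbf w,K)\le\frac{\|\widetilde{\mathbf u}^\gamma-\mathbf u\|}{u_0}\le\operatorname{dist}(\mathbf w,K)+\mathcal E(\gamma). \tag{8}
$$
*For $\gamma\le1/2$ one always has $\mathcal E(\gamma)\ge c\sqrt\gamma$, and*
$$
\mathcal E(\gamma)\asymp\sqrt\gamma\ \text{ in Case I},\qquad \mathcal E(\gamma)\asymp\sqrt{\gamma\log(1/\gamma)}\ \text{ in Case II}.
$$

*Proof.* See B.1. ∎

The rescaled ansatz admits no uniform estimate that tends to zero.

**Theorem 3.** *Let $\mathbf u=u_0\mathbf m(\mathbf e_1)$ be the moment vector of a beam. For every $N\ge1$, as $\gamma\to0$,*
$$
\|\widetilde{\mathbf u}^\gamma-\mathbf u\|=(1+o(1))\,u_0\sqrt\gamma,\qquad \mathbf u^\gamma\to e^{-1/2}\mathbf u .
$$
*In Case II, moreover, $\min_{\mathbf w\in K}u_0^\gamma/u_0\le\gamma^{c}$ for $\gamma\le1/2$.*

*Proof.* See B.2. ∎

Thus $f^\gamma_{\mathbf u}$ misses about 39% of the mass of a beam in the limit. In Case II it can miss almost all of the mass. For fixed $\gamma$, these defects persist at nearby interior states by continuity.

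### 3.3 Entropy dissipation and hyperbolicity with exact mass

We keep the ansatz $\widetilde f^\gamma_{\mathbf u}$ and transport the unreconstructed part of $\mathbf u$ with the mean velocity of the ansatz. The construction works for any convex reduced entropy.

**Definition 1.** Let $\hat h\in C^2(\mathbb R^n)$ have positive definite Hessian. Put
$$
h(\mathbf u)=u_0\hat h(\mathbf w)+u_0\log u_0,\qquad \mathbf b=\nabla\hat h(\mathbf w),
$$
$$
\widetilde f_{\mathbf u}=u_0\rho_{\mathbf b},\qquad \widetilde{\mathbf u}=\langle\mathbf m\widetilde f_{\mathbf u}\rangle,\qquad \bar{\mathbf v}=\mathbb E_{\mathbf b}\mathbf v .
$$
The *corrected moment system* is
$$
\partial_t\mathbf u+\sum_i\partial_{x_i}\mathbf F_i(\mathbf u)=\langle\mathbf mQ(\widetilde f_{\mathbf u})\rangle,\qquad
\mathbf F_i(\mathbf u)=\langle v_i\mathbf m\widetilde f_{\mathbf u}\rangle+\bar v_i\,(\mathbf u-\widetilde{\mathbf u}). \tag{9}
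$$

Since $\widetilde u_0=u_0$, the correction does not enter the mass equation. The flux and the collision term are homogeneous of degree one in $\mathbf u$. For a unit spatial direction $\mathbf n$, write $\mathbf F_{\mathbf n}=\sum_in_i\mathbf F_i$.

**Theorem 4.** *System (9) is symmetrizable hyperbolic on $\{u_0>0\}$ with strictly convex entropy $h$. Its classical solutions satisfy*
$$
\partial_th(\mathbf u)+\nabla_{\mathbf x}\cdot\mathbf j(\mathbf u)\le0,\qquad j_i=\nabla h\cdot\mathbf F_i-u_0\bar v_i .
$$
*For $\hat h=\hat h^\gamma$, the following also hold.*

1. *All characteristic speeds lie in $[-1,1]$, and the closure commutes with the rotations of the spatial geometry.*
2. *If $\mathbf w\in K$, then $\widetilde{\mathbf u}$ is realizable and*
$$
\|\mathbf F_{\mathbf n}(\mathbf u)-\mathbf F^0_{\mathbf n}(\widetilde{\mathbf u})\|\le\|\mathbf u-\widetilde{\mathbf u}\|\le u_0\,\mathcal E(\gamma).
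$$
3. *In slab geometry, $\|\mathbf F_1(\mathbf u)-\mathbf F^0_1(\mathbf u)\|\le Cu_0\sqrt\gamma$ for every realizable $\mathbf u$ and $\gamma\le1/2$.*

*Proof.* See B.3. ∎

The entropy also controls the reconstruction error along solutions, even if they leave the realizable set.

**Corollary 1.** *Let $\mathbf u$ be a weak solution of (9) with $\hat h=\hat h^\gamma$ on the unit torus. Assume that $u_0>0$, that the total mass is one, and that the total entropy never exceeds its initial value. If initially $\mathbf w\in K$ almost everywhere and $S_0=\int u_0\log u_0\,d\mathbf x<\infty$, then at all times*
$$
\int\|\mathbf u-\widetilde{\mathbf u}\|\,d\mathbf x\le\sqrt{2\gamma\big(S_0+\log(1+\kappa^2/\gamma)\big)} .
$$

*Proof.* See B.4. ∎

## 4 Neural network-based closures

A neural closure replaces $\boldsymbol\beta^\gamma_{\mathbf w}$ by the gradient $\mathbf b(\mathbf w)$ of a trained function. The first part of Theorem 4 applies whenever this function is $C^2$ with positive definite Hessian. The next result bounds the reconstruction error from both sides, for any architecture.

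**Theorem 5.** *Let $\mathbf b:K\to\mathbb R^n$. For all $\mathbf w\in K$ and $\gamma>0$,*
$$
\|\boldsymbol\psi(\mathbf b(\mathbf w))-\mathbf w\|\le\mathcal E(\gamma)+\|\boldsymbol\psi(\mathbf b(\mathbf w))+\gamma\mathbf b(\mathbf w)-\mathbf w\| . \tag{10}
$$
*If $\mathbf b$ is $L$-Lipschitz with $L\ge2$, then*
$$
\max_{\mathbf w\in K}\|\boldsymbol\psi(\mathbf b(\mathbf w))-\mathbf w\|\ge
\begin{cases}c\,L^{-1/2}&\text{in all cases},\\ c\,(\log L/L)^{1/2}&\text{in Case II}.\end{cases} \tag{11}
$$

*Proof.* See C.1. ∎

The last term of (10) is the moment residual in the training loss of [13]. Rescaling the ansatz by a state-dependent factor $\theta$ cannot improve the order in (11), because
$$
\|\boldsymbol\psi-\mathbf w\|\le\|\theta\boldsymbol\psi-\mathbf w\|+(N+1)|\theta-1| .
$$
Hence, in Cases I and II, the partial regularization is optimal up to a constant among all exponential ansätze with a $1/\gamma$-Lipschitz multiplier map.

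## 5 Summary and conclusion

The partially regularized entropy minimizer reconstructs moments uniformly on the whole realizable set, whereas its rescaled version does not. The corrected flux (9) combines this uniform accuracy with entropy dissipation, hyperbolicity, scale invariance and physical speeds. The rates are sharp in slab geometry, for $N\le2$, and for $N\ge6$. For $N=3,4,5$ in two or three dimensions, a factor $\sqrt{\log(1/\gamma)}$ separates our bounds. We have not tested (9) numerically, and we do not claim convergence of solutions at the realizability boundary.

## References

[1] G. W. Alldredge, M. Frank, J. Giesselmann. On the convergence of the regularized entropy-based moment method for kinetic equations. *SMAI J. Comput. Math.* 9 (2023), 1–29.

[2] G. W. Alldredge, M. Frank, C. D. Hauck. A regularized entropy-based moment method for kinetic equations. *SIAM J. Appl. Math.* 79 (2019), 1627–1653.

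[3] G. W. Alldredge, C. D. Hauck, A. L. Tits. High-order entropy-based closures for linear transport in slab geometry II. *SIAM J. Sci. Comput.* 34 (2012).

[4] A. Ben-Tal, M. Teboulle. Hidden convexity in some nonconvex quadratically constrained quadratic programming. *Math. Program.* 72 (1996).

[5] L. D. Brown. *Fundamentals of Statistical Exponential Families.* IMS, 1986.

[6] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.

[7] B. Kim, G. Lin. Machine learning moment closure for the radiative transfer equation: enforcing hyperbolicity and wave-speed bounds. arXiv:2612.02853.

[8] J. Leake, N. K. Vishnoi. On the computability of continuous maximum entropy distributions with applications. arXiv:2004.07403.

[9] C. D. Levermore. Moment closure hierarchies for kinetic theories. *J. Stat. Phys.* 83 (1996).

[10] X. Y. Lu, X. Xu, W. Zhang. Blowup rate estimates of the Ball–Majumdar potential and its gradient in the Landau–de Gennes theory. arXiv:2009.00537.

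[11] J. J. Moré, D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.* 4 (1983).

[12] W. A. Porteous, M. P. Laiu, C. D. Hauck. Data-driven, structure-preserving approximations to entropy-based moment closures for kinetic equations. *Commun. Math. Sci.* 21 (2023), 885–913.

[13] S. Schotthöfer, M. P. Laiu, M. Frank, C. D. Hauck. Structure-preserving neural networks for the regularized entropy-based closure of the Boltzmann moment system. arXiv:2404.14312, whose numbering we follow. Journal version: *J. Comput. Phys.* 533 (2025), 113967.

[14] S. Schotthöfer, T. Xiao, M. Frank, C. D. Hauck. Structure preserving neural networks: a case study in the entropy closure of the Boltzmann equation. *PMLR* 162 (2022), 19406–19433.

[15] M. Singh, N. K. Vishnoi. Entropy, optimization and counting. arXiv:1304.8108.

[16] D. Wu, L. Zhang, P. Zhang. Uniform asymptotics and entropy structure of the Bingham distribution in arbitrary dimensions. arXiv:2609.07121.

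## Appendix A. Additional material to Section 2

In the appendices we write $B=\|\boldsymbol\beta\|$, $p=\boldsymbol\beta\cdot\mathbf m_\#$, $\rho=\rho_{\boldsymbol\beta}$ and $\mathbb E=\mathbb E_{\boldsymbol\beta}$. We repeatedly use that each coordinate of $\mathbf v$ is uniformly distributed on $[-1,1]$ under $\mu$.

### A.1 Proof of Lemma 1

Jensen's inequality gives $\langle\rho\log\rho\rangle\ge0$, so
$$
\max p-\mathbb Ep=\log\max\rho-\langle\rho\log\rho\rangle\le\log\max\rho .
$$
On a great circle, $p$ is a trigonometric polynomial of degree at most $N$. Bernstein's inequality bounds its second derivative by $N^2(N+1)B$.

Let $\theta$ be the angle from a maximum point of $p$. The variable $z=(1-\cos\theta)/2$ is uniform on $[0,1]$ and satisfies $z\ge\theta^2/\pi^2$. Hence $\max p-p\le\kappa Bz$, and
$$
\frac1{\max\rho}=\langle e^{p-\max p}\rangle\ge\int_0^1e^{-\kappa Bz}\,dz\ge\frac1{1+\kappa B}. \qquad∎
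$$

### A.2 Proof of Theorem 1: the general bounds

Suppose $\boldsymbol\psi(\boldsymbol\beta)\in(1-\varepsilon)K$. By (2), $\max p\ge B/(N+1)$. Applying (3) to $q=\max p-p$ gives
$$
\frac{\varepsilon B}{N+1}\le\max p-\mathbb Ep\le\log(1+\kappa B). \tag{12}
$$
Since $\log(1+x)\le\sqrt x$, we first get $B\le C\varepsilon^{-2}$. Inserting this into the right side of (12) proves the upper bound.

For the lower bound, let $\mathbf w_{\rm b}=\mathbf m_\#(\mathbf e_1)$. Take $\gamma\ge0$ and $0\le\theta\le1$, with $\theta<1$ if $\gamma=0$. The polynomial $p$ associated with the multiplier at $\theta\mathbf w_{\rm b}$ is the unique minimizer of
$$
\log\langle e^p\rangle-\theta p(\mathbf e_1)+\tfrac\gamma2\langle p^2\rangle
$$
over the mean-zero elements of $\mathcal P$. In three dimensions, rotational symmetry shows that it depends only on $s=1-v_1$. It is therefore the same polynomial in all three geometries.

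Integration by parts on $[0,2]$ gives $\mathbb E[s(2-s)p'(s)]=-2(1-\mathbb Es)$. Since $|p'|\le CB$,
$$
1-\mathbb Es\le CB\,\mathbb Es. \tag{13}
$$
For $\gamma=0$ and $\theta=1-\varepsilon$ we have $\mathbb Es=\varepsilon$. Thus $\|\boldsymbol\beta_{(1-\varepsilon)\mathbf w_{\rm b}}\|\ge c/\varepsilon$. ∎

### A.3 Proof of Theorem 1: slab geometry

By (3), it suffices to find, for each $\boldsymbol\beta\ne0$, a nonnegative $q\in\mathcal P$ with $\langle q\rangle\ge c$ and $B\,\mathbb Eq\le C$.

**Step 1: construction of $q$.** Regard $P=-p$ as a polynomial on $[-1,1]$ and write
$$
P'(x)=a\prod_{j=1}^d(x-z_j),\qquad d\le N-1 .
$$
Let $b_j$ be the point of $[-1,1]$ nearest to $z_j\in\mathbb C$. For $x\in[-1,1]$ we have $|x-b_j|\le\min(2,|x-z_j|)$, so $(1+|z_j|)|x-b_j|\le4|x-z_j|$. Also $B\le2\max|P'|\le2|a|\prod_j(1+|z_j|)$. Together these give
$$
B\prod_j|x-b_j|\le C|P'(x)|. \tag{14}
$$
Set $\varsigma(x)=\operatorname{sign}P'(x)$ for $|x|<1$ and $\varsigma(x)=\operatorname{sign}x$ otherwise. Define
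$$
k(b)=\#\{j:b_j=b\}+\tfrac12\big(\varsigma(b+)-\varsigma(b-)\big),\qquad q(x)=\prod_{b\in[-1,1]}|x-b|^{k(b)} .
$$
Conjugate roots have the same $b_j$. For interior $b$, the number $\#\{j:b_j=b\}$ is therefore odd exactly when $P'$ changes sign at $b$, so $k(b)$ is even and nonnegative. Moreover $k(\pm1)\ge0$ and $\sum_bk(b)=d+1\le N$. On $[-1,1]$, $q$ is thus nonnegative and equal, up to sign, to a monic polynomial of degree at most $N$. In particular $\langle q\rangle\ge c$.

**Step 2: a pointwise bound.** Fix $x\in(-1,1)$ with $P'(x)\ne0$. Let $D_\pm$ be the closure of $\{r>0:\pm\varsigma(x\pm r)<0\}$. These are the distances at which $P$ decreases as one moves away from $x$. Each set is a union of at most $N$ compact intervals, and one of them contains all small $r>0$.

Put $A=4N^2$. Let $r_0>0$ be the largest $r$ for which $[r,Ar]$ lies in $D_+$ or in $D_-$. By maximality, the endpoints of each component of $D_\pm\cap[r_0,\infty)$ have ratio at most $A$.

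The function
$$
G(r)=\frac{\prod_b\max(|x-b|,r)^{k(b)}}{r\prod_j\max(|x-b_j|,r)}
$$
equals $1$ for $r\ge2$. For almost every $r$,
$$
r(\log G)'(r)=\tfrac12\big(\varsigma(x+r)-\varsigma(x-r)\big)-1=-\mathbf 1_{D_+}(r)-\mathbf 1_{D_-}(r).
$$
Hence $G(r_0)\le A^{2N}$, and
$$
q(x)\le A^{2N}r_0\prod_j\max(|x-b_j|,r_0). \tag{15}
$$
By symmetry, assume $[r_0,Ar_0]\subset D_+$. Then $I=[x,x+Ar_0]\subset[-1,1]$. Let $\omega=\max_IP-\min_IP$. Markov's polynomial inequality gives $r_0|P'|\le N^2\omega/A=\omega/4$ on $I$.

Since $A>2d$, some $x'\in I$ has distance at least $r_0$ from every $b_j$. Then $\max(|x-b_j|,r_0)\le(1+A)|x'-b_j|$. By (14) and (15), there is a constant $C_1$ with
$$
Bq(x)\le Cr_0|P'(x')|\le C_1\omega .
$$
Furthermore, $P$ varies by at most $\omega/4$ on $[x,x+r_0]$ and decreases on the rest of $I$. So $\min_IP\le P(x)-3\omega/4$. At points of $I$ within distance $r_0$ of the minimum, we have $P\le P(x)-\omega/2$. Thus $\rho\ge e^{\omega/2}\rho(x)$ on at least a fraction $1/A$ of $I$.

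**Step 3: integration.** Let $\lambda,\tau>0$. By Step 2, almost every $x$ with $Bq(x)>2C_1\lambda$ and $\rho(x)>\tau$ lies in an interval in which $\{\rho>\tau e^\lambda\}$ has density at least $1/A$. The weak $(1,1)$ bound for the Hardy–Littlewood maximal function gives
$$
\mu\{Bq>2C_1\lambda,\ \rho>\tau\}\le C\mu\{\rho>\tau e^\lambda\}.
$$
Integrating in $\tau$ yields $\mathbb E\,\mathbf 1_{\{Bq>2C_1\lambda\}}\le Ce^{-\lambda}$. Integrating in $\lambda$ yields $B\,\mathbb Eq\le C$. ∎

### A.4 Proof of Theorem 1: orders $N\le2$

Let $P=\max p-p$. By (12), it suffices to prove $\mathbb EP\le C$. Jensen's inequality gives $e^{\mathbb EP/2}\le\langle e^{-P/2}\rangle/\langle e^{-P}\rangle$, so we bound this ratio. We use the normal form and the hidden convexity familiar from trust-region problems [4, 11].

Let $\mathbf a\in\mathbb S^2$ be a zero of $P$. Adding a multiple of $\|\mathbf v\|^2-1$, we may assume that the gradient of $P$ in $\mathbb R^3$ vanishes at $\mathbf a$. Then $P$ is a quadratic form in $\mathbf v-\mathbf a$. It is positive semidefinite, because the chords $\pm(\mathbf v-\mathbf a)$ have a dense set of directions. In suitable orthonormal coordinates,
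$$
P=\sum_{i=1}^3\lambda_i(v_i-a_i)^2,\qquad\lambda_i\ge0,\quad a_i\ge0 .
$$
Let $V=\{\mathbf v\in\mathbb S^2:v_i\ge a_i/8\text{ for all }i\}$. We claim that each point can be moved into $V$, without increasing $P$, by one of a bounded number of measure-preserving maps.

First reflect the point into the positive octant. If $v_i<a_i/8$, then $\|\mathbf v\|=\|\mathbf a\|$ gives an index $j\ne i$ with $v_j^2\ge a_j^2+\frac{63}{128}a_i^2$. Let $T_{ij}$ move each point by arc length $a_i/4$ along its circle parallel to the $(i,j)$-plane, from the $j$-axis towards the $i$-axis. This map rotates each such circle, so it preserves $\mu$.

Along the arc of our point, $v_i\le3a_i/8$, and hence $v_j^2\ge a_j^2+\frac{45}{128}a_i^2$. Thus $v_j\ge\max(a_j,v_i)$, and $v_i$ increases at speed at least $1/\sqrt2$. At the end of the arc $v_i\ge a_i/8$, and neither $|v_i-a_i|$ nor $|v_j-a_j|$ has increased. At most two such steps are needed, which proves the claim. Therefore
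$$
\langle e^{-P/2}\rangle\le C\int_Ve^{-P/2}\,d\mu .
$$
In the variables $z_i=v_i^2$, the octant is a simplex, $d\mu$ is proportional to $(z_1z_2z_3)^{-1/2}dz$, and $P$ is convex. The map $z_i'=(z_i+a_i^2)/2$ has Jacobian $1/4$ and satisfies $P(z')\le P(z)/2$. On $V$ it also satisfies $z_i'\le33z_i$. Changing variables gives $\int_Ve^{-P/2}d\mu\le C\langle e^{-P}\rangle$. ∎

### A.5 Proof of Theorem 1: orders $N\ge6$

Put $k=N-6$ and
$$
x=v_1+\tfrac45,\qquad y=v_2-\tfrac45,\qquad s=1-5y=5(1-v_2),\qquad\varphi=xy^2 .
$$
The circles $\Gamma_0=\{y=0\}$ and $\Gamma_1=\{x=0\}$ on $\mathbb S^2$ are disjoint, and $x\ge1/5$ on $\Gamma_0$. The function $s\ge0$ vanishes only at $\mathbf e_2$, where $\varphi$ has the value $\varphi_*=4/125$.

For small $t>0$ set
$$
D=\tfrac12\log(1/t),\qquad R=D/t^2,\qquad\sigma=(Rt)^{-1/2}=(t/D)^{1/2}.
$$
If $k\ge1$, set $\delta=R^{-1/k}$ and $\lambda=\varphi_*^{-2}(\frac12-\frac1k)\log R$. If $k=0$, set $\lambda=0$ and omit everything below that concerns $\delta$ or $\mathbf e_2$. These choices give
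$$
|\lambda|\le CD,\qquad\sigma e^{-D}=R^{-1/2},\qquad\delta e^{-\lambda\varphi_*^2}=R^{-1/2}. \tag{16}
$$
Define
$$
P=(\varphi+t)^2(Rs^k+\lambda)\in\mathcal P,
$$
and choose $\boldsymbol\beta$ so that $p=\langle P\rangle-P$. Then $\rho=e^{-P}/\langle e^{-P}\rangle$. Since $P/R$ converges to the nonconstant polynomial $\varphi^2s^k$, we have $B\asymp R$.

We will show that there is $c_0>0$ such that, for all small $t$,
$$
\mathbb Eq\ge c_0t^2\langle q\rangle\quad\text{for all nonnegative }q\in\mathcal P. \tag{17}
$$
By (3), this gives $M(c_0t^2)\ge ct^{-2}\log(1/t)$, which is the claim for small $\varepsilon$. The remaining $\varepsilon$ are covered by A.2.

**Step 1: the bound $\langle e^{-P}\rangle\le CR^{-1/2}$.** Fix small disjoint neighborhoods of $\Gamma_0$, $\Gamma_1$ and $\mathbf e_2$. Outside them, $P\ge cR$.

Near $\Gamma_1$ we have $P\ge cR(\varphi+t)^2$, and the spherical gradient of $\varphi$ does not vanish. This neighborhood contributes at most $CR^{-1/2}$.

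Near $\Gamma_0$ we have $(\varphi+t)^2\ge t^2+cty^2$, $s^k\ge1-C|y|$ and $Rs^k+\lambda\ge R/2$. Since $D\sigma\to0$, Young's inequality gives
$$
P\ge D-CD|y|-t^2|\lambda|+c\,y^2/\sigma^2\ge D-1+\tfrac c2\,y^2/\sigma^2 .
$$
The contribution is at most $C\sigma e^{-D}$.

Near $\mathbf e_2$, write $s=\delta z$. Then $(\varphi+t)^2\asymp1$ and $\|\mathbf v-\mathbf e_2\|\le C\sqrt{\delta z}$, so
$$
\big|P-z^k(\varphi+t)^2-\lambda\varphi_*^2\big|\le CD\big(t+\sqrt{\delta z}\big)=o(1)(1+\sqrt z). \tag{18}
$$
Hence $P\ge\lambda\varphi_*^2-1+cz^k$, and the contribution is at most $C\delta e^{-\lambda\varphi_*^2}$. The bound now follows from (16).

**Step 2: three regions of substantial mass.** The density $\rho$ is even in $v_3$, so it suffices to prove (17) for $q$ even in $v_3$. Such a $q$ has the form
$$
q=\sum_{i+j\le N}c_{ij}x^iy^j
$$
and is nonnegative on the disc $v_1^2+v_2^2\le1$. On this disc, $\mu$ has density $(2\pi)^{-1}(1-v_1^2-v_2^2)^{-1/2}$.

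For small $t$, the following regions lie in the disc. Each is parametrized by $(\xi,\zeta)$ with $|\zeta|\le1$.

| Region | Parametrization | Upper bound for $P$ | Lower bound for $d\mu/(d\xi\,d\zeta)$ |
|---|---|---|---|
| $\Omega_0$ | $x=\xi\in[\frac35,1]$, $y=\sigma\zeta$ | $D+C$ | $c\sigma$ |
| $\Omega_1$ | $y=\xi\in[-1,-\frac35]$, $x=(R^{-1/2}\zeta-t)/\xi^2$ | $C$ | $cR^{-1/2}$ |
| $\Omega_2$ | $s=\delta\xi$, $\xi\in[1,2]$, $v_1=\sqrt\delta\,\zeta/3$ | $\lambda\varphi_*^2+C$ | $c\delta$ |

On $\Omega_0$ we have $0\le\varphi\le t/D$, so
$$
P\le D(1+1/D)^2(1+C\sigma+|\lambda|/R)\le D+C .
$$
On $\Omega_1$ we have $(\varphi+t)^2\le1/R$. On $\Omega_2$ the bound for $P$ follows from (18). There the Jacobian is a constant times $\delta^{3/2}$, and the density of $\mu$ is at least $c\delta^{-1/2}$.

By (16) and Step 1, $\rho\,d\mu\ge c\,d\xi\,d\zeta$ on each region. In the variables $(\xi,\zeta)$, $q$ belongs to a fixed finite-dimensional space of Laurent polynomials. Since $q\ge0$, equivalence of norms gives
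$$
\max_{\Omega_0\cup\Omega_1\cup\Omega_2}q\le C\,\mathbb Eq. \tag{19}
$$

**Step 3: the limit polynomial.** Suppose that (17) fails. Then along a sequence $t\to0$ there are polynomials $q=q_t\ge0$ with $\langle q\rangle=1$ and $\mathbb Eq=o(t^2)$. Their coefficients are bounded, so we may assume $q\to q_\infty$, with $q_\infty\ge0$ and $\langle q_\infty\rangle=1$.

By (19) on $\Omega_0$, we have $c_{ij}\sigma^j=o(t^2)$. In particular,
$$
c_{00}=o(t^2). \tag{20}
$$
Since $t^2\sigma^{-3}\to0$, it also follows that $y^4$ divides $q_\infty$.

By (19) on $\Omega_1$, we have $q=o(t^2)$ on the arc $x=-t/y^2$, $y\in[-1,-\frac35]$. This arc stays in a compact subset of the open disc. Nonnegativity and Taylor's formula give $|\partial_xq|\le q/r+Cr$ on it, for all sufficiently small $r>0$. Optimizing in $r$ gives $|\partial_xq|\le C\sqrt q$. Hence, uniformly in $y\in[-1,-\frac35]$,
$$
q(-t/y^2,y)=o(t^2),\qquad\partial_xq(-t/y^2,y)=o(t). \tag{21}
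$$
So $x^2$ divides $q_\infty$, and $q_\infty=\varphi^2S$ with $\deg S\le k$.

By (19) on $\Omega_2$, the coefficient of $v_1^is^j$ in $q$ is $o(t^2)\delta^{-i/2-j}$. If $i/2+j<k$, it is $O(D\sqrt\delta)$ and tends to zero. Thus $q_\infty$ contains only monomials $v_1^is^j$ with $i/2+j\ge k$. Since $\varphi_*\ne0$, comparing the terms of lowest weight $i/2+j$ shows that the same holds for $S$. As $\deg S\le k$, the only possible monomial of $S$ is $s^k$.

For every $k\ge0$ we conclude that $q_\infty=a\,x^2y^4(1-5y)^k$ with $a>0$. In particular,
$$
c_{24}\to a>0. \tag{22}
$$

**Step 4: the contradiction.** By (21), the Laurent polynomial
$$
(q-x\partial_xq)(-t/y^2,y)=\sum_{i,j}(1-i)\,c_{ij}(-t)^iy^{j-2i}
$$
is $o(t^2)$ uniformly on a fixed interval. Each of its coefficients is therefore $o(t^2)$. Its constant coefficient is
$$
c_{00}-t^2c_{24}+O(t^3).
$$
Together with (20), this gives $c_{24}\to0$, contradicting (22). Hence (17) holds. ∎

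## Appendix B. Additional material to Section 3

### B.1 Proof of Theorem 2

Let $\mathbf w\in K$ and $\boldsymbol\beta=\boldsymbol\beta^\gamma_{\mathbf w}$. Then $\boldsymbol\beta\cdot\mathbf w\le\max p$, so (5) and Lemma 1 give
$$
\gamma B^2=\boldsymbol\beta\cdot\mathbf w-\mathbb Ep\le\log(1+\kappa B). \tag{23}
$$
In particular $B\le\kappa/\gamma$. Inserting this into the right side of (23) proves (7).

The lower bound in (8) holds because $\boldsymbol\psi$ takes values in $K$. The upper bound holds because $\mathbf w\mapsto\gamma\boldsymbol\beta^\gamma_{\mathbf w}$ is $1$-Lipschitz.

For $\mathbf z$ in the interior of $K$, monotonicity of $\boldsymbol\psi$ and (5) give $\gamma\boldsymbol\beta^\gamma_{\mathbf z}\cdot(\boldsymbol\beta_{\mathbf z}-\boldsymbol\beta^\gamma_{\mathbf z})\ge0$. So $\|\boldsymbol\beta^\gamma_{\mathbf z}\|\le\|\boldsymbol\beta_{\mathbf z}\|$, as in the fully regularized case [2]. Comparing $\mathbf w\in K$ with $\mathbf z=(1-\varepsilon)\mathbf w$ yields
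$$
\mathcal E(\gamma)\le(N+1)\varepsilon+\gamma M(\varepsilon).
$$
In Case I, Theorem 1 with $\varepsilon=\sqrt\gamma/2$ gives $\mathcal E(\gamma)\le C\sqrt\gamma$.

The lower bounds on $\mathcal E(\gamma)$ are (11) with $\mathbf b(\mathbf w)=\boldsymbol\beta^\gamma_{\mathbf w}$ and $L=1/\gamma$. The proof of (11) in C.1 does not use Theorem 2. ∎

### B.2 Proof of Theorem 3

By (6), $\min_Ku^\gamma_0/u_0=\exp(-\mathcal E(\gamma)^2/(2\gamma))$. The last assertion therefore follows from Theorem 2.

For the beam, let $\boldsymbol\beta=\boldsymbol\beta^\gamma_{\mathbf w_{\rm b}}$. By (5) and (6), it suffices to show $\gamma B^2\to1$. By A.2, $p$ depends only on $s=1-v_1$. Put $P(s)=p(0)-p(s)$. Then (5) and (23) give
$$
\mathbb EP=\gamma B^2\le\log(1+\kappa B),\qquad\mathbb Es\le\gamma B .
$$
By (13), $1\le\gamma B+C\gamma B^2$, so $B\to\infty$ as $\gamma\to0$.

Let $s_0=B^{-2/3}$. The mass $\pi_0$ of $\{s>s_0\}$ under $\rho$ satisfies
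$$
\pi_0\le\gamma B/s_0\le CB^{-1/3}\log B .
$$
Let $\chi$ equal $1$ on $[0,s_0]$, vanish for $s\ge2s_0$, and be linear in between. Since $\rho'=-P'\rho$, integration by parts gives
$$
\mathbb E[s\chi P']=\mathbb E[(s\chi)']=1+O(\pi_0).
$$
On the support of $\chi$ we have $|sP'-P|\le CBs^2=O(B^{-1/3})$. Hence $\mathbb E[\chi P]\to1$.

The variance of $P$ equals that of $\log\rho$. By Lemma 1 and the bound $\rho\log^2\rho\le1$ for $\rho\le1$, we obtain $\mathbb EP^2\le C\log^2B$. The Cauchy–Schwarz inequality gives
$$
|\mathbb E[(1-\chi)P]|\le C\sqrt{\pi_0}\,\log B\to0 .
$$
Thus $\gamma B^2=\mathbb EP\to1$. ∎

### B.3 Proof of Theorem 4

As in [9], we exhibit a potential for the flux in the entropy variables
$$
\mathbf g=\nabla h=(\hat h-\mathbf w\cdot\mathbf b+\log u_0+1,\ \mathbf b).
$$
Let $d$ denote the derivative in a fixed direction $d\mathbf u$, and put $\tau=du_0/u_0$. Then $d\mathbf g=(\tau-\mathbf w\cdot d\mathbf b,\ d\mathbf b)$, so
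$$
\mathbf u\cdot d\mathbf g=du_0,\qquad d\mathbf u\cdot d\mathbf g=u_0(\tau^2+d\mathbf w\cdot d\mathbf b). \tag{24}
$$
The second identity shows that $\nabla^2h$ is positive definite.

Write $\mathbb E=\mathbb E_{\mathbf b}$ and set
$$
a=\mathbf n\cdot\mathbf v,\qquad\bar a=\mathbb Ea,\qquad\mathbf c=\mathbb E[(a-\bar a)\mathbf m_\#],\qquad\phi=d\mathbf b\cdot(\mathbf m_\#-\boldsymbol\psi(\mathbf b)).
$$
Then $\mathbf F_{\mathbf n}=\bar a\,\mathbf u+u_0(0,\mathbf c)$. Since $d\rho_{\mathbf b}=\phi\rho_{\mathbf b}$ and $\mathbb E\phi=0$,
$$
d\bar a=\mathbb E[a\phi]=\mathbf c\cdot d\mathbf b,\qquad d\mathbf c\cdot d\mathbf b=\mathbb E[(a-\bar a)\phi^2]. \tag{25}
$$

**Hyperbolicity and entropy.** By (24) and (25),
$$
\mathbf F_{\mathbf n}\cdot d\mathbf g=\bar a\,du_0+u_0\,d\bar a=d(u_0\bar a).
$$
Thus $\mathbf F_i=\nabla_{\mathbf g}(u_0\bar v_i)$. The matrices $\nabla_{\mathbf g}\mathbf F_i$ are therefore symmetric, and $\nabla^2h$ symmetrizes (9). The same identity gives $dj_i=\mathbf g\cdot d\mathbf F_i$.

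The function $\mathbf g\cdot\mathbf m-\log\widetilde f_{\mathbf u}$ does not depend on $\mathbf v$, and $\langle Q(\widetilde f_{\mathbf u})\rangle=0$. Multiplying (9) by $\mathbf g$ therefore gives
$$
\partial_th+\nabla_{\mathbf x}\cdot\mathbf j=\langle Q(\widetilde f_{\mathbf u})\log\widetilde f_{\mathbf u}\rangle\le0 .
$$

**Item 1.** Put $r=d\mathbf w\cdot d\mathbf b-\mathbb E\phi^2$. The product rule gives
$$
d\mathbf F_{\mathbf n}\cdot d\mathbf g=d\bar a\,du_0+\bar a\,d\mathbf u\cdot d\mathbf g+du_0\,\mathbf c\cdot d\mathbf b+u_0\,d\mathbf c\cdot d\mathbf b .
$$
Substituting (24) and (25), we find
$$
d\mathbf F_{\mathbf n}\cdot d\mathbf g=u_0\big(\mathbb E[a(\tau+\phi)^2]+\bar a\,r\big),\qquad
d\mathbf u\cdot d\mathbf g=u_0\big(\mathbb E(\tau+\phi)^2+r\big).
$$
For $\hat h=\hat h^\gamma$, (5) gives $r=\gamma\|d\mathbf b\|^2\ge0$. Since $|a|\le1$, it follows that $|d\mathbf F_{\mathbf n}\cdot d\mathbf g|\le d\mathbf u\cdot d\mathbf g$. Taking $d\mathbf u$ to be an eigenvector of $\nabla\mathbf F_{\mathbf n}$ proves the speed bound.

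For a rotation $O$, we have $\mathbf m(O\mathbf v)=T\mathbf m(\mathbf v)$ with $T$ orthogonal. Uniqueness in (4) gives $\widetilde f_{T\mathbf u}(\mathbf v)=\widetilde f_{\mathbf u}(O^\top\mathbf v)$. Hence $\mathbf F_{O\mathbf n}(T\mathbf u)=T\mathbf F_{\mathbf n}(\mathbf u)$, and the collision term also transforms by $T$.

**Item 2.** The density $\widetilde f_{\mathbf u}$ is the M$_N$ ansatz of its own moments $\widetilde{\mathbf u}$. So $\mathbf F_{\mathbf n}(\mathbf u)-\mathbf F^0_{\mathbf n}(\widetilde{\mathbf u})=\bar a(\mathbf u-\widetilde{\mathbf u})$, and $|\bar a|\le1$.

**Item 3.** The computation for item 1 also applies with $\gamma=0$ on the realizable set. Thus the eigenvalues of $\nabla\mathbf F^0_1$ lie in $[-1,1]$. In the basis $1,v_1,\dots,v_1^N$, this Jacobian is a companion matrix. Its last row consists, up to sign, of the coefficients of its characteristic polynomial, so it is bounded. Hence $\mathbf F^0_1$ is Lipschitz on the convex realizable set. The claim follows from item 2 and Theorem 2. ∎

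### B.4 Proof of Corollary 1

Let $\boldsymbol\beta=\boldsymbol\beta^\gamma_{\mathbf w}$. For every $\mathbf w$, (4) and (5) give
$$
\hat h^\gamma(\mathbf w)+1=\langle\rho\log\rho\rangle+\tfrac\gamma2B^2\ge\frac{\|\mathbf u-\widetilde{\mathbf u}\|^2}{2\gamma u_0^2}.
$$
For $\mathbf w\in K$, (4), Lemma 1 and $B\le\kappa/\gamma$ give
$$
\hat h^\gamma(\mathbf w)+1\le\log\max\rho\le\log(1+\kappa^2/\gamma).
$$
By Jensen's inequality, $\int u_0\log u_0\,d\mathbf x\ge0$ at all times. Comparing the total entropy with its initial value therefore yields
$$
\int\frac{\|\mathbf u-\widetilde{\mathbf u}\|^2}{u_0}\,d\mathbf x\le2\gamma\big(S_0+\log(1+\kappa^2/\gamma)\big).
$$
The claim follows from the Cauchy–Schwarz inequality and $\int u_0\,d\mathbf x=1$. ∎

## Appendix C. Additional material to Section 4

### C.1 Proof of Theorem 5

Put $\mathbf w'=\boldsymbol\psi(\mathbf b(\mathbf w))+\gamma\mathbf b(\mathbf w)$, so that $\mathbf b(\mathbf w)=\boldsymbol\beta^\gamma_{\mathbf w'}$. The map $\mathbf w\mapsto\boldsymbol\psi(\boldsymbol\beta^\gamma_{\mathbf w})$ has Jacobian $H(H+\gamma I)^{-1}$ and is therefore $1$-Lipschitz. Comparing its values at $\mathbf w$ and $\mathbf w'$ proves (10).

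For (11), let $\ell(\varepsilon)=\log(1/\varepsilon)$ in Case II and $\ell(\varepsilon)=1$ otherwise. For each $0<\varepsilon\le1/2$ there is $\mathbf w\in K$ such that
$$
\|\boldsymbol\beta_{(1-\varepsilon)\mathbf w}\|\ge\frac{c\,\ell(\varepsilon)}\varepsilon,\qquad
\|\boldsymbol\beta_{(1-A\varepsilon)\mathbf w}\|\le\frac{C\ell(\varepsilon)}{A\varepsilon}\quad\text{for }1\le A\le\frac1{2\varepsilon}.
$$
In Case II this follows from Theorem 1. Otherwise take $\mathbf w=\mathbf w_{\rm b}$. The lower bound is then in A.2. The upper bound follows from A.3, since the multipliers along this ray are those of slab geometry.

Fix $A$ large, depending only on $N$. For $\varepsilon\le1/(2A)$, the points $\mathbf z_1=(1-\varepsilon)\mathbf w$ and $\mathbf z_2=(1-A\varepsilon)\mathbf w$ lie in $(1-\varepsilon)K$ and satisfy
$$
\|\mathbf z_1-\mathbf z_2\|\le C\varepsilon,\qquad\|\boldsymbol\beta_{\mathbf z_1}-\boldsymbol\beta_{\mathbf z_2}\|\ge c\,\ell(\varepsilon)/\varepsilon. \tag{26}
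$$

Let $\Delta$ be the left side of (11). It is positive because $\boldsymbol\psi$ takes values in the interior of $K$. Put $\varepsilon=(N+1)\Delta$. If $\varepsilon>\min\{1/(2A),L^{-1/4}\}$, then (11) already holds, so assume the contrary.

By (2), the closed ball of radius $\Delta$ about $\mathbf z_i$ lies in $K$. The continuous map
$$
\mathbf y\mapsto\mathbf z_i+\mathbf y-\boldsymbol\psi(\mathbf b(\mathbf y))
$$
sends this ball into itself. By Brouwer's theorem it has a fixed point $\mathbf y_i$, and then $\mathbf b(\mathbf y_i)=\boldsymbol\beta_{\mathbf z_i}$. From (26),
$$
c\,\ell(\varepsilon)/\varepsilon\le L\|\mathbf y_1-\mathbf y_2\|\le CL\varepsilon .
$$
Thus $\varepsilon^2\ge c\,\ell(\varepsilon)/L$. In Case II, $\varepsilon\le L^{-1/4}$ gives $\ell(\varepsilon)\ge\frac14\log L$. This proves (11). ∎
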